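# Simulating Nonmonotone Multivalued Neurons with Real Inputs: A Nearly Tight Size-Time Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Obradović showed that a network of $z$ nonmonotone $k$-ary neurons can be simulated by $kz$ binary threshold neurons. This paper studies how far that number falls when each step may take $T\ge 2$ steps to simulate. The inputs are real and available to every neuron, and the binary network may have cycles and arbitrary weights. With $\mu=\min\{T,\sqrt z,\sqrt k\}$, the worst-case size is shown to be $z\sqrt k/\mu$, up to a factor $2^{O(\sqrt{\log 2\mu})}\log k=k^{o(1)}$. Size therefore falls almost in inverse proportion to the slowdown until it approaches its minimum over all slowdowns, which is $\Theta(\sqrt{zk}+z\log k)$. The construction lets many neurons share address decoders without interference, using the induced matchings of a Ruzsa-Szemerédi graph. The lower bounds already hold for integer inputs with polynomially many bits.

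## 1. Introduction

A *nonmonotone $k$-ary neuron*, $k\ge2$, has real thresholds $t_1<\dots<t_{k-1}$ and output values $c_0,\dots,c_{k-1}$ in $\mathbf Z_k=\{0,\dots,k-1\}$. It forms a weighted sum $y$ of its incoming values and outputs

$$g(y)=c_j\quad\text{if } t_j\le y<t_{j+1},$$

where $t_0=-\infty$ and $t_k=+\infty$. A *binary neuron* is the case $k=2$, $c_0=0$, $c_1=1$. We write its output as $[y\ge t]$.

A *network* is a finite set of neurons, each with its own weights, thresholds and output values. It receives a vector $x$ of real inputs, which stays fixed during the computation. Each neuron may read any inputs and any neurons, so cycles are allowed. Each neuron starts at a prescribed one of its output values, and all neurons are updated together at every step.

Monotone $k$-ary neurons were studied by Obradović and Parberry [10] as a model of analog neurons with limited precision. The nonmonotone model is due to Obradović [9]. Such transfer functions now appear in hardware for quantized networks, where they are evaluated by binary search [3]. The main simulation theorem of [9] replaces $z$ nonmonotone neurons by $kz$ binary neurons without loss of time.

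A constant loss of time is known to help. Siu, Roychowdhury and Kailath [12] computed every symmetric Boolean function of $n$ variables with $2\sqrt n+O(1)$ threshold gates in depth three. Their telescoping technique, applied to each output bit of each neuron, gives a simulation of size $O(z\sqrt k\log k)$. Related savings are known for networks with cycles. Indyk [6] simulated an $m$-state automaton with $O(\sqrt m)$ neurons. Lynch, Musco and Parter [8] selected one of $n$ input bits with $O(n/t)$ spiking neurons in $t\le\sqrt n$ rounds.

Each of these results concerns one table look-up at a time. A step of a multivalued network calls for $z$ look-ups in $z$ different tables of real numbers. Letting groups of neurons take turns at a common address decoder saves a factor of only about $\sqrt T$ for a slowdown of $T$. The main result of this paper, Theorem 10, saves a factor of nearly $T$. For every $T\ge2$ the worst-case size of a binary simulation is

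$$\frac{z\sqrt k}{\min\{T,\sqrt z,\sqrt k\}}$$

up to a factor $k^{o(1)}$. For example, when $z=k$ the size $k^2$ of [9] becomes $\Theta(k^{3/2})$ at slowdown 2 and $k^{1+o(1)}$ at slowdown $\sqrt k$.

Two tools are borrowed from other areas. The first is the graph of Ruzsa and Szemerédi [11], built on Behrend's sphere construction [2]. Induced matchings were used to avoid interference on a shared communication channel by Birk, Linial and Meshulam [4] and by Alon, Moitra and Sudakov [1]. The second is the storage of data in several randomly chosen places to prevent congestion, as in shared memory simulations [13] and batch codes [5].

Section 2 gives a simulation with slowdown 2 and the lower bounds. Section 3 develops the trade-off between size and time, and Section 4 lists what remains open. Logarithms are to base 2, and all implied constants are absolute.

## 2. Relationship Between Multivalued and Binary Models

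The *size* of a network is its number of neurons, inputs excluded. Its *weight* is the total absolute value of its connection weights. A binary network $N'$ *simulates* a network $N$ with *slowdown* $T$ if the value of each neuron of $N$ at time $\tau$ is a fixed affine function of the state of $N'$ at time $T\tau$, for all inputs and all $\tau\ge0$. This is a step-by-step form of the $Tt$-equivalence of [9], where values are also represented by weighted sums of binary neurons.

Let $S(z,k,T)$ be the least $S$ such that every nonmonotone $k$-ary network of size $z$ is simulated, with slowdown at most $T$, by a binary network of size at most $S$. In this notation the earlier size bound reads as follows.

**Theorem 1** *$S(z,k,1)\le kz$.*

**Proof:** This is Theorem 2 of Obradović [9]. □

Without slowdown there is little to gain. In one step a binary network of size $S$ tests $x$ against at most $S$ fixed hyperplanes. If $z$ neurons with distinct output values read separate real inputs, all the hyperplanes $x_i=t_j$ must be among these. Hence $S(z,k,1)\ge(k-1)z$.

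One additional step changes the order of growth. The next proof combines the telescoping technique of [12] with a representation of the output values that avoids a factor $\log k$.

**Theorem 2** *Every nonmonotone $k$-ary network of size $z$ and weight $w$ is simulated with slowdown 2 by a binary network of size at most $(25\lceil\sqrt k\rceil+3)z$ and weight*

$$O\Big(k^2w+\sqrt k\sum_v(1+t^v_{k-1}-t^v_1)\Big),$$

*where $t^v_j$ are the thresholds of neuron $v$.*

**Proof:** Put $B=\lceil\sqrt k\rceil$, and let $\alpha_1,\dots,\alpha_{12B}$ be the concatenation of the three lists

$$Bs\ \ (-B\le s<4B),\qquad s\ \ (0\le s<4B),\qquad -(B+1)u\ \ (0\le u<3B).$$

Any sequence of at most $B$ integers in $(-k,k)$ can be written as sums over pairwise disjoint triples of positions in this list. Indeed, write such an integer as $\delta=Bd+r$ with $-B\le d<B$ and $0\le r<B$. For every $0\le u<3B$,

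$$\delta=B(d+u)+(r+u)-(B+1)u.$$

Each triple chosen earlier excludes at most three values of $u$, so one is always available.

Consider one neuron. Choose $1=j_0<\dots<j_R=k-1$ with $R\le B$ and all gaps at most $B$. The points $t_{j_0},\dots,t_{j_R}$ divide the line into intervals $I_{-1},I_0,\dots,I_R$, where $I_a$ contains its left endpoint $t_{j_a}$ for $a\ge0$. For $0\le a<R$ and $y\in I_a$,

$$g(y)=c_0+\sum_{j_a\le j<j_{a+1}}\delta_j[y\ge t_j],$$

where $\delta_{j_a}=c_{j_a}-c_0$ and $\delta_j=c_j-c_{j-1}$ for the other $j$. Assign disjoint triples to these $\delta_j$. Set $\varphi_n(a)=t_j$ if position $n$ is in the triple of $\delta_j$, and $\varphi_n(a)=t_{j_{a+1}}$ if it is unused. Also set $\varphi_n(-1)=t_1$ and $\varphi_n(R)=t_{k-1}$.

For $0\le a\le R$ and $1\le n\le12B$, introduce the binary neurons

$$r_a=[y\ge t_{j_a}],\qquad p_0=[y\ge t_{k-1}],\qquad p_n=\Big[y-\sum_{b=0}^R(\varphi_n(b)-\varphi_n(b-1))r_b\ge t_1\Big].$$

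On $I_a$ the sum telescopes, giving $p_n=[y\ge\varphi_n(a)]$. With $\alpha_0=c_{k-1}-c_0-\sum_{n\ge1}\alpha_n$, it follows that for all real $y$

$$g(y)=c_0+\sum_{n=0}^{12B}\alpha_np_n. \tag{1}$$

Give each $p_n$ a copy $p_n'$ that lags one step behind it. The neurons $r_a$ obtain $y$ from the inputs and from the expressions (1) for the predecessors of the simulated neuron. The neurons $p_n$ obtain $y$ in the same way, but from the copies. Initialize the $p_n$ so that (1) gives the initial values. By induction, (1) at time $2\tau$ gives the values at time $\tau$.

Each neuron is replaced by at most $(B+1)+2(12B+1)$ binary neurons. Since $\sum|\alpha_n|=O(k^{3/2})$ and $O(\sqrt k)$ neurons read each sum $y$, the original connections contribute weight $O(k^2w)$. Each $\varphi_n$ is nondecreasing, so the connections from the $r_a$ to $p_n$ have total weight $t_{k-1}-t_1$. The copies use unit weights. □

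The following theorem limits what any slowdown can achieve. Its idea is that the corners of a grid of thresholds must be approximated by a few affine functions of binary vectors, and that one such function cannot reach many corners.

**Theorem 3** *For all $z\ge1$ and $k\ge2$ there is an integer $M$ with $\log M=O(z^2k\log(zk))$ and the following property. Let $Q$ consist of $z$ neurons, the $i$-th having weighted sum $x_i$, thresholds $t_j=M^j$ and outputs $c_j=j$. Suppose that, for inputs in $\{0,\dots,M^k\}^z$, the state at time $T$ of a binary network of size $S$ determines the outputs of $Q$. Then*

$$S\ge\max\Big\{\frac{z\sqrt k}{4T},\ \frac{\sqrt{zk}}4,\ z\log k\Big\}.$$

*In particular, this is a lower bound on $S(z,k,T)$.*

**Proof:** There are $k^z$ output vectors, so $S\ge z\log k\ge z$. We may assume $S\le zk$, since otherwise all the bounds hold. Put

$$D=z^2k,\qquad L=5D2^D,\qquad \eta=2z(L+5),\qquad M=(D+2)!\,(\eta+1)+1.$$

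In state $h\in\{0,1\}^S$, neuron $n$ tests an inequality $a_n\cdot x+w_n\cdot h\ge\theta_n$. The tests with $a_n\ne0$ define at most $S2^S$ hyperplanes in $\mathbf R^z$. For $j\in\{1,\dots,k-1\}^z$, call $p(j)=(M^{j_1},\dots,M^{j_z})$ a *corner*.

*Step 1: near each corner lies the intersection of $z$ independent hyperplanes tested in a single computation.*

Fix $p=p(j)$ and choose $u$ uniformly from $p+[2,L+2]^z$. The cube $U=u+[-2,2]^z$ meets a given hyperplane with probability at most $4z/L$, as is seen by varying the coordinate whose coefficient is largest in absolute value. Since $4zS2^S<L$, we can fix $u$ so that $U$ meets none of the hyperplanes. All points of $U$ then give the same computation up to time $T$. The output of $Q$ on $U$ is $j$, and $U$ contains an integer input in the allowed range.

Each test with $a_n\neq0$ in this computation places $U$ in an open halfspace. Let $\Pi$ be the intersection of the corresponding closed halfspaces, and let

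$$\Pi'=\Pi\cap\Big\{x:\sum_ix_i\le\sum_iu_i\Big\}.$$

If $x\in\Pi'$ and $x_i\ge p_i-L-5$ for all $i$, then $\|x-p\|_\infty\le\eta$, because $\sum_i(x_i-p_i)\le z(L+2)$.

We claim that every point of $\Pi'$ satisfies these inequalities. Otherwise, moving from $u$ towards a point that does not, we reach an $x\in\Pi'$ that satisfies all of them, with equality for some $i$. The midpoints of $x$ and the points of $U$ lie in all the open halfspaces, so they give the same computation as $u$. They form a cube of side 2 within distance $\eta+1<M$ of $p$ in every coordinate. On this cube the $i$-th coordinate is at most $p_i-1/2$. The cube therefore contains an allowed integer input on which the output of $Q$ is not $j$, a contradiction.

Thus $\Pi'$ is bounded, and $\sum_ix_i$ attains its minimum over $\Pi$ at a vertex $x(j)$ of $\Pi$ with $\|x(j)-p(j)\|_\infty\le\eta$. This vertex solves $z$ equations

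$$a_{n_i}\cdot x=\theta_{n_i}-w_{n_i}\cdot h(\tau_i),\qquad 1\le i\le z. \tag{2}$$

Here the $a_{n_i}$ are linearly independent, $0\le\tau_i<T$, and $h(\tau)$ is the state at time $\tau$ on input $u$. In particular the neurons $n_i$ are distinct.

*Step 2: one affine map reaches few corners.*

Let $F:\mathbf R^{d}\to\mathbf R^z$ be affine, with $d\le D$. Suppose that for each $j$ in a set $P$ there is a vector $b_j\in\{0,1\}^d$ with $\|F(b_j)-p(j)\|_\infty\le\eta$. We show that

$$|P|\le(1+d/z)^z. \tag{3}$$

Let $e_j\in\{0,1\}^{z(k-1)}$ consist of $z$ blocks, the $i$-th having a single 1 in position $j_i$. Consider a minimal affinely dependent family of vectors $b_j$. It has at most $d+2$ members. By Cramer's rule there are integers $\lambda_j$, not all zero, with

$$\sum\lambda_j=0,\qquad\sum\lambda_jb_j=0,\qquad\Lambda:=\sum|\lambda_j|\le(D+2)!.$$

Then $\sum\lambda_jF(b_j)=0$, so $|\sum_j\lambda_jM^{j_i}|\le\Lambda\eta$ for each $i$. Collect equal powers of $M$ in this sum. If $M^r$, $r\geq 1$, were the highest power with a nonzero coefficient, the absolute value would be at least $M^r-\Lambda M^{r-1}\ge M-\Lambda>\Lambda\eta$. So all collected coefficients vanish, which means that $\sum\lambda_je_j=0$.

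Consequently, affinely independent vectors $e_j$ have affinely independent $b_j$, and the affine hull of $\{e_j:j\in P\}$ has dimension at most $d$. Some set of at most $d$ coordinates therefore distinguishes these vectors. If $d_i$ of the coordinates lie in block $i$, they take at most $\prod_i(1+d_i)\le(1+d/z)^z$ joint values. This proves (3).

*Step 3: counting the corners in two ways.*

For the first bound we may assume $ST\le zk$. Classify the corners by the set of pairs $(n_i,\tau_i)$ in (2). There are at most $\binom{ST}z\le(\mathrm eST/z)^z$ classes. Within a class, $x(j)$ is a fixed affine function of the $ST$ bits of $h(0),\dots,h(T-1)$. By (3),

$$k/2\le k-1\le\frac{\mathrm eST}z\Big(1+\frac{ST}z\Big)\le2\mathrm e\Big(\frac{ST}z\Big)^2.$$

Since $4\mathrm e<16$, the first bound follows.

For the second bound, order the equations so that $n_1<\dots<n_z$ and classify the corners by these neurons alone. There are at most $(\mathrm eS/z)^z$ classes. Within a class, $x(j)$ is a fixed affine function of the $zS\le D$ bits of $h(\tau_1),\dots,h(\tau_z)$. Now (3) gives $k/2\le(\mathrm eS/z)(1+S)\le2\mathrm eS^2/z$. □

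## 3. Size-Time Trade-offs

It is convenient to describe slow simulations by programs. A *programmed network* consists of binary neurons with fixed weights and a list of instructions that is executed cyclically. An instruction names some neurons and a threshold for each of them. The named neurons are updated simultaneously with these thresholds, and the others keep their values. An instruction can thus force to 0 or 1 any neuron that does not read the inputs directly. Any AND or OR of neurons and their negations takes one neuron.

**Lemma 4** *A programmed network with $\sigma$ neurons and $\ell$ instructions can be realized by a binary network of size $4\sigma+3\ell$ that executes one instruction every three steps.*

**Proof:** Use a ring of clock neurons $\gamma_0,\dots,\gamma_{3\ell-1}$, of which only $\gamma_{\tau\bmod3\ell}$ is on at time $\tau$. Number the instructions from 0. Let neuron $u$ have weighted sum $y_u$ and threshold $\theta_s$ in instruction $s$. Replace it by four neurons with the update rules

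$$u^*\leftarrow\Big[y_u-\sum_s\theta_s\gamma_{3s}\ge0\Big],\qquad u\leftarrow[u+u^+-u^-\ge1],$$

$$u^+\leftarrow\Big[u^*+\sum_s\gamma_{3s+1}\ge2\Big],\qquad u^-\leftarrow\Big[-u^*+\sum_s\gamma_{3s+1}\ge1\Big].$$

The sums run over the instructions that name $u$, and initially $u^+=u^-=0$. For such an instruction $s$, the required value is in $u^*$ at time $3s+1$ of the cycle. It switches on $u^+$ or $u^-$ at time $3s+2$ and reaches $u$ at time $3s+3$. At all other times $u^+=u^-=0$, so $u$ is preserved. □

Adding thresholds at which the output does not change increases $k$ to a power of 4, at the cost of a factor less than 4. In the constructions below we therefore assume that $k$ is a power of 4, and write $K=\log k$.

The simulation reduces to the following task. There are $z$ *clients*. Client $n$ has a fixed table $\theta_n:\mathbf Z_k\to\mathbf R$, an address $j_n$ held in a register of $K$ neurons, and a weighted sum $y_n$ of inputs and existing neurons. A *comparator* of *size* $\sigma$ and *length* $\ell$ consists of $\sigma$ additional neurons and $\ell$ instructions that update only these neurons. Whatever their starting values, $z$ designated neurons among them must end up holding the answers $[y_n\ge\theta_n(j_n)]$.

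**Lemma 5** *If every set of $z$ clients has a comparator of size at most $\sigma$ and length at most $\ell$, then $S(z,k,T)=O(\sigma+zK+\ell K)$ for some $T=O(\ell K)$.*

**Proof:** Give each simulated neuron $n$ three registers of $K$ bits, holding its current value, an index $j_n$ and a new value $f_n$. Its weighted sum $y_n$ is a weighted sum of inputs and bits of current values. Use one comparator for the tests $[y_n\ge t^n_{j_n}]$, with an arbitrary table entry at address 0. Use a second comparator for the tests $[-f_n\ge-c^n_{j_n}]$.

All neurons now perform a binary search in parallel. Clear $j_n$. For each of its bits, from the most significant down, set the bit to 1, run the first comparator, and copy the answer into the bit. This leaves $t^n_{j_n}\le y_n<t^n_{j_n+1}$. The same search on the bits of $f_n$, with the second comparator, leaves $f_n=c^n_{j_n}$. Finally, copy all the $f_n$ into the current values.

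Each register bit needs one incoming connection of weight 1, since thresholds 0, 1 and 2 set, copy and clear it. The program has $O(\ell K)$ instructions and uses at most $2\sigma+3zK$ neurons. Apply Lemma 4. □

Serving the clients one at a time, with the usual arrangement of a table in rows and columns, already gives the smallest possible size.

**Theorem 6** *There is a constant $A$ such that, for all $z\ge1$, $k\ge2$ and $T\ge Az\log k$,*

$$S(z,k,T)=\Theta(\sqrt{zk}+z\log k).$$

**Proof:** The lower bound is in Theorem 3. For the upper bound, let $C\ge1$ be the least power of 2 that is at least $\sqrt{k/z}$. Split each address into a row $a_n<k/C$ and a column $b_n<C$. All clients share $k/C$ row neurons $r_a$, and client $n$ has $C$ column neurons

$$\Big[y_n-\sum_a\theta_n(a,b)r_a\ge0\Big],\qquad 0\le b<C.$$

Give every bit of every $a_n$ a copy. To serve client $n$, update its copies and force all other copies to 0. The bitwise OR of the copies is then $a_n$. Decode it so that exactly $r_{a_n}$ is on, and update the column neurons of $n$. The answer is the OR, over $b$, of the AND of column neuron $b$ with the condition $b_n=b$.

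This comparator has length $O(z)$ and size $O(zK+zC+k/C)=O(\sqrt{zk}+zK)$. Apply Lemma 5. □

If the clients are divided into batches of $t$, each served in this way, the size is $O(z\sqrt{k/t}+zK)$ and the slowdown is $O(tK)$. This is far from the first bound of Theorem 3. The obstacle is interference: a column neuron adds up the entries of all active rows to which it is connected.

We will connect each client to many blocks of row neurons and serve many clients at once, in such a way that each of them sees only one active row. The connection pattern is the Behrend-Ruzsa-Szemerédi graph [2, 11], in the following form.

**Lemma 7** *Let $q\ge2$ and $d\ge1$ be integers, and let $X=\{0,\dots,q-1\}^d$. There is a set $V\subseteq X$ whose size $\Delta$ is a power of 2, with $\Delta\ge q^d/(2dq^2)$ and the following property. For $\xi\in X$ and $v\in V$, regard $(\xi,v)$ as an edge from $\xi$ to $\xi+v$ with color $2\xi+v$. Then $(\xi,v)$ is the only edge of its color that ends in $\xi+V$.*

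**Proof:** The squared Euclidean norm takes at most $dq^2$ values on $X$, so a set $V$ of the required size can be chosen on one sphere. Suppose that $2\xi'+v'=2\xi+v$ and $\xi'+v'=\xi+v''$, with $v,v',v''\in V$. Then $v''=(v+v')/2$. A sphere does not contain the midpoint of two distinct points on it. Hence $v'=v$ and $\xi'=\xi$. □

Many clients may need the same edge. To prevent long queues, each table will be stored in several cyclically shifted copies.

**Lemma 8** *Let $\Delta$ be a power of 2 and $\rho=2\log\Delta+2$. There are shifts $s_{i,h}\in\mathbf Z_\Delta$, for $i\in\mathbf Z_\Delta$ and $1\le h\le\rho$, with the following property. For every nonempty $I\subseteq\mathbf Z_\Delta$ and every $\pi:I\to\mathbf Z_\Delta$, there is an $h$ for which $\pi(i)+s_{i,h}$ takes at least $|I|/8$ values modulo $\Delta$ on $I$.*

**Proof:** Choose the shifts independently and uniformly. Fix $I$, $\pi$ and $h$, and put $n=|I|$ and $r=\lceil n/8\rceil-1$. Failure means that all $n$ values lie in a set of size $r$. This is impossible if $r=0$. Otherwise its probability is at most

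$$\binom\Delta r\Big(\frac r\Delta\Big)^n\le\mathrm e^r\Big(\frac r\Delta\Big)^{n-r}\le\mathrm e^{n/8}8^{-7n/8}\le2^{-n}.$$

There are at most $\Delta^{2n}$ pairs $(I,\pi)$ with $|I|=n$. The probability that some pair fails for all $h$ is therefore at most $\sum_{n\ge1}\Delta^{2n}2^{-\rho n}=1/3$. □

The next theorem is the central construction.

**Theorem 9** *Let $k$ be a power of 4, and let $q,d,\Delta,\rho$ be as in Lemmas 7 and 8. Suppose that $m=q^d$ satisfies $m\le\min\{\sqrt z,\sqrt k\}$. Then every set of $z$ clients has a comparator of length $O(\rho^23^dm)$ and size*

$$O\Big(zK+(\rho+2^d)\frac{z\sqrt k}{\Delta}\Big).$$

**Proof:** Divide the clients into *teams* of $m\Delta$, filling the last team with dummy clients. Since $m\Delta\le m^2\le z$, there are at most $2z/(m\Delta)$ teams. They use separate neurons and work in parallel, so it suffices to describe one team.

*Storage.* Divide the team into $m$ *groups* indexed by $\xi\in X$. Number the members of each group by $i\in\mathbf Z_\Delta$, and fix a bijection $v\mapsto\bar v$ from $V$ to $\mathbf Z_\Delta$. Put $C=\sqrt k/\Delta$. Split the bits of each address $j_n$ into a *page* $\pi_n<\Delta$, a *row* $a_n<\sqrt k$ and a *column* $b_n<C$. Arithmetic on pages is modulo $\Delta$.

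For each $\beta\in\{0,\dots,2q-2\}^d$ there is a *block* of $\sqrt k$ row neurons $r_{\beta,a}$. If client $n$ is member $i$ of group $\xi$, it has the column neurons

$$p_{n,h,b}=\Big[y_n-\sum_{v\in V}\ \sum_{a<\sqrt k}\theta_n(\bar v-s_{i,h},a,b)\,r_{\xi+v,a}\ge0\Big],\qquad 1\le h\le\rho,\quad 0\le b<C. \tag{4}$$

Thus copy $h$ of page $\pi$ is reached through the edge $(\xi,v)$ with $\bar v=\pi+s_{i,h}$. Each client also has a *waiting* neuron and an *answer* neuron. The first instruction sets these to 1 and 0, respectively.

*Rounds.* A round is specified by a copy $h$ and a color $\kappa\in\{0,\dots,3q-3\}^d$. Each group $\xi$ has at most one edge of color $\kappa$, since $v=\kappa-2\xi$. The round consists of the following operations.

1. Member $i$ of group $\xi$, say client $n$, makes a *request* if it is waiting, the group has an edge $(\xi,v)$ of color $\kappa$, and $\pi_n=\bar v-s_{i,h}$. The right side is a constant determined by the client and the round. The equality is tested by two neurons, with weighted sums $\pi_n$ and $-\pi_n$ and with thresholds supplied by the instruction. If there is no such edge, the request neuron is forced to 0.

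2. A client is *selected* if it makes a request and no earlier member of its group does.

3. Each client, each edge and each block has a register of $1+K/2$ neurons. The register of client $n$ is set to the word $(1,a_n)$ if $n$ is selected, and to zero otherwise. Next, the register of edge $(\xi,v)$ is set to the bitwise OR of the registers of group $\xi$ if the edge has color $\kappa$, and is forced to zero otherwise. Finally, the register of block $\beta$ is set to the bitwise OR of the registers of the edges ending at $\beta$.

4. The row neuron $r_{\beta,a}$ is set to 1 if the register of block $\beta$ holds $(1,a)$, and to 0 otherwise. Then the column neurons (4) are updated.

5. For each $n$, $h'$ and $b$, one neuron computes the AND of $p_{n,h',b}$ with the conditions that $n$ is selected and $b_n=b$. It is forced to 0 if $h'\ne h$. The answer neuron of $n$ becomes the OR of its old value and these neurons. Selected clients stop waiting.

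All weights are independent of the round, and a round takes $O(1)$ instructions.

*Correctness.* Suppose that client $n$, member $i$ of group $\xi$, is selected, and let $(\xi,v)$ be the edge of color $\kappa$ at its group. By Lemma 7, no other edge of this color ends in $\xi+V$. Hence block $\xi+v$ holds exactly $(1,a_n)$, and all other blocks in $\xi+V$ hold zero.

The only active row neuron in (4) is therefore $r_{\xi+v,a_n}$. Since $\bar v-s_{i,h}=\pi_n$, we obtain

$$p_{n,h,b_n}=[y_n\ge\theta_n(\pi_n,a_n,b_n)].$$

This value is stored in the answer neuron. The client is never selected again, and its answer does not change in any other round.

*Length.* A *sweep* consists of one round for each pair $(h,\kappa)$, so it has at most $\rho3^dm$ rounds. Fix a group, and let $I$ be the set of its members still waiting at the end of a sweep. They were waiting throughout the sweep.

If $I$ is nonempty, Lemma 8 gives an $h$ for which these members request at least $|I|/8$ different edges. Those edges have different colors, and in each corresponding round some member of the group was selected. So at least $9|I|/8$ members were waiting when the sweep began. Each sweep thus multiplies the number waiting by at most $8/9$. As $(9/8)^6>2$, nobody is waiting after $6\log\Delta+1$ sweeps. The length is $O(\rho^23^dm)$.

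*Size.* A client uses $O(K+\rho C)$ neurons. Each of the $m\Delta$ edges uses $O(K)$, and each of the at most $2^dm$ blocks uses $O(\sqrt k)$. A team therefore uses $O(m\Delta K+(\rho+2^d)m\sqrt k)$ neurons. Multiplying by $2z/(m\Delta)$ gives the claim. □

A suitable choice of $q$ and $d$ now nearly matches Theorem 3 over the whole range of parameters.

**Theorem 10** *Let $z\ge1$, $k\ge2$, $T\ge2$ and $\mu=\min\{T,\sqrt z,\sqrt k\}$. For networks with real inputs, with cycles and arbitrary weights allowed,*

$$\frac{z\sqrt k}{4\mu}\ \le\ S(z,k,T)\ \le\ 2^{O(\sqrt{\log2\mu})}\,\frac{z\sqrt k\,\log k}{\mu}.$$

**Proof:** The three bounds of Theorem 3 cover the three possible values of $\mu$.

For the upper bound, increasing $k$ to a power of 4 changes $\mu$ by a factor of at most 2, so we may assume that $k$ is such a power. Put

$$r=\lceil\sqrt{\log\mu}\,\rceil+1,\qquad q=2^r.$$

Whenever $d\geq 1$ and $m=q^d\le\mu$, we have $d\le r$ and $\rho\le2r^2$. Theorem 9 and Lemma 5 then give a simulation with slowdown at most $\lambda m$ and size

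$$O\Big(zK+(r^2+2^r)\frac{z\sqrt k}{\Delta}+\lambda m\Big), \tag{5}$$

where $\lambda=A'Kr^43^r$ for an absolute constant $A'\ge1$.

If $\mu<\lambda q$, use Theorem 2 instead. It gives size $O(z\sqrt k)$, which is at most $2^{O(r)}Kz\sqrt k/\mu$ in this case.

Otherwise let $d\ge1$ be the largest integer with $q^d\le\mu/\lambda$. The slowdown is at most $\lambda m\le\mu\le T$. Moreover $m>\mu/(\lambda q)$, so by Lemma 7

$$\Delta\ge\frac{\mu}{2r\lambda q^3}\ge\frac{\mu}{2^{O(r)}K}.$$

The middle term of (5) is thus at most $2^{O(r)}Kz\sqrt k/\mu$. The same holds for the other two terms, because $\lambda m\le\mu\le z\le z\sqrt k/\mu$. □

In particular, nearly minimum size is reached at a much smaller slowdown than Theorem 6 uses.

**Corollary 11** *Let $T_0=\min\{\sqrt z,\sqrt k\}$. If $T\ge\max\{2,T_0\}$, then*

$$S(z,k,T)\le2^{O(\sqrt{\log k})}(\sqrt{zk}+z).$$

*Conversely, if $S(z,k,T)\le F(\sqrt{zk}+z)$, then $T\ge T_0/(8F)$.*

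**Proof:** We have $z\sqrt k/T_0\le\sqrt{zk}+z\le2z\sqrt k/T_0$. The first statement follows from Theorem 10 with $\mu=T_0\le\sqrt k$. The second follows from the first bound of Theorem 3. □

## 4. Conclusions

For networks with real inputs, the number of binary neurons needed to simulate $z$ nonmonotone $k$-ary neurons is now known at every slowdown, up to a factor $k^{o(1)}$. It is $\Theta(zk)$ without slowdown and $\Theta(z\sqrt k)$ at any constant slowdown of at least 2. It then falls almost in inverse proportion to the slowdown, until the slowdown reaches $\min\{\sqrt z,\sqrt k\}$. Its minimum over all slowdowns is $\Theta(\sqrt{zk}+z\log k)$.

Three questions remain. The factor $2^{O(\sqrt{\log2\mu})}$ in Theorem 10 comes mainly from the sphere construction, and we do not know how much of it is necessary. The simulations of Section 3 store thresholds as connection weights, and no attempt was made to minimize their weight. Finally, while all the upper bounds apply to inputs in $\mathbf Z_k$, the lower bounds $z\sqrt k/(4T)$ and $\sqrt{zk}/4$ were proved only for inputs with polynomially many bits. Determining the trade-off for $k$-ary inputs is left open.
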